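# Sublinear Convergence of a Non-Interior Continuation Algorithm for the $P_0$-LCP with Nearly Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the predictor-corrector continuation algorithm of Huang and Sun converges on a $P_0$ linear complementarity problem (LCP) when nothing is assumed about its Newton directions. We treat the algorithm with zero shift vector, either with regularization exponent $p>2$ or without regularization. In dimension $n$, if the solution set is nonempty and bounded and the iterates are bounded, the residual after $k$ iterations is $O(k^{-1/(2n)})$. Conversely, for $n=5,9,13,\ldots$ and every admissible choice of the remaining parameters, there are a $P_0+R_0$ LCP and an open set of starting points for which the residual has exact order $k^{-1/(2n-6)}$. Thus global linear convergence fails on the $P_0+R_0$ class. It still fails if predictor steps are accepted only when they reduce the smoothing parameter.

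**Keywords** Linear complementarity problem, non-interior continuation algorithm, $P_0$ matrix, sublinear convergence, iteration complexity.

**Mathematics Subject Classification:** 90C33, 65K10

## 1 Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the problem LCP$(M,q)$ asks for a point of
$$\mathcal S:=\{x\in\Re^n:\ x\ge0,\ s:=Mx+q\ge0,\ x^Ts=0\}.$$
We measure accuracy by $\mathrm{res}(x):=\|\min\{x,Mx+q\}\|$. The matrix $M$ is a $P_0$ matrix if its principal minors are nonnegative. Equivalently, every $x\ne0$ has an index $i$ with $x_i\ne0$ and $x_i(Mx)_i\ge0$. It is an $R_0$ matrix if LCP$(M,0)$ has only the zero solution. See [6] for these classes.

Non-interior continuation algorithms apply Newton's method to a smoothing of the complementarity conditions while driving a parameter $\mu$ to zero. They go back to Chen and Harker [4] and Kanzow [10]. The predictor-corrector form is due to Burke and Xu [2]. We study the version of Huang and Sun [9], which incorporates a regularization used by Zhao and Li [14]. Three strands of earlier work concern its speed.

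Global linear convergence was proved for $P_0+R_0$ problems by Burke and Xu [1] under a uniform bound on the inverse Jacobians; see also [5, 12]. Such a bound forces the solution to be unique. Huang and Sun [9, Theorem 5.2] require instead that the corrector directions be $O(\mu)$. This allows multiple solutions, but it is a hypothesis on the iterates.

Iteration bounds are known for related algorithms on narrower classes. They are logarithmic in the accuracy for $P$ matrices [3] and, by recent work of Dai, Diao, Liu and Zhang [7], for symmetric cone programs. A bound polynomial in the inverse accuracy was given for monotone LCPs in [8].

Negative results are familiar for interior-point methods. Degeneracy can rule out superlinear convergence [11], and line searches can stall at a boundary on nonconvex problems [13]. Our construction also uses stalling at a boundary, here that of the neighborhood of the path.

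These results leave open whether the hypothesis in [9] is needed, and what rate holds without it. We know of no earlier rate for this algorithm on general $P_0$ problems with bounded solution sets, and of no earlier example of such a problem on which it is slower than linear. For zero shift vector and $2<p\le\infty$, where $p=\infty$ means no regularization, we prove the following.

- If $M$ is a $P_0$ matrix and $\mathcal S$ is nonempty and bounded, the inverse Newton matrix is $O(\mu^{-n})$ on bounded parts of the neighborhood. Cramer's rule alone gives $O(\mu^{-2n})$. Consequently, bounded iterates satisfy $\mathrm{res}(x^k)=O(k^{-1/(2n)})$.
- For $n=5,9,13,\ldots$ and all admissible parameters, there is a $P_0+R_0$ problem with $\mathrm{res}(x^k)\asymp k^{-1/(2n-6)}$ from an open set of starting points. In these dimensions the worst-case exponent of $1/\varepsilon$ in the iteration count for accuracy $\varepsilon$ therefore lies between $2n-6$ and $2n$.
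- If predictor steps that do not reduce $\mu$ are discarded, a five-dimensional $P_0+R_0$ problem still has $\mathrm{res}(x^k)\asymp k^{-1/2}$ from an open set of starting points.

In the lower bounds the problem and the starting point stay fixed as $k\to\infty$.

Section 2 gives formulas for the Newton step, and Section 3 states the algorithm. Section 4 proves the upper bound. Section 5 constructs the examples, and Section 6 determines their rates. Section 7 contains some remarks.

We write $\mathcal I:=\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. The relation $a\asymp a'$ means $ca'\le a\le Ca'$.

## 2 The Smoothing Function and Its Basic Properties

Fix $p\in(2,\infty]$. For $0<\mu\le1$ put $\nu:=\mu^p$ and $\nu':=p\mu^p$, with $\nu=\nu'=0$ if $p=\infty$. Both are $o(\mu^2)$ as $\mu\to0$. The algorithm maintains $s=Mx+q$, so we work with $z=(\mu,x)$. The regularized Chen-Harker-Kanzow-Smale function is
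$$\Phi_i(z):=x_i+s_i+\nu x_i-\sqrt{\omega_i^2+4\mu^2},\qquad \omega:=x-s-\nu x.$$

Let $\psi(a):=(a+\sqrt{a^2+4})/2$. Then $\psi(a)>\max\{a,0\}$, $0<\psi'<1$ and $\psi''(a)=2(a^2+4)^{-3/2}$. For $a>0$,
$$\psi(-a)\le1/a,\qquad \psi'(-a)\le1/a^2. \tag{2.1}$$
With $u_i:=\mu\psi(\omega_i/\mu)$ and $v_i:=\mu\psi(-\omega_i/\mu)$, we have
$$u_iv_i=\mu^2,\qquad \Phi=2(x-u)=2(s+\nu x-v). \tag{2.2}$$
In particular, $|\min\{x_i,s_i+\nu x_i\}-\Phi_i/2|\le\mu$. The Jacobian with respect to $x$ is
$$\Phi_x=2E(M+D),\qquad E:=\mathrm{diag}\Big\{\frac{u_i}{u_i+v_i}\Big\},\quad D:=\mathrm{diag}\Big\{\nu+\frac{v_i}{u_i}\Big\}. \tag{2.3}$$
It is nonsingular when $M$ is a $P_0$ matrix.

For $\kappa\in[0,1)$ and $\Upsilon\in\Re^n$, consider the Newton system
$$\Delta\mu=-(1-\kappa)\mu,\qquad \Phi'(z)\Delta z=-\Phi(z)+\Upsilon. \tag{2.4}$$
Write
$$x^+:=x+\Delta x,\qquad \tilde s^+:=Mx^++q+\nu x^+-(1-\kappa)\nu'x,\qquad \omega^+:=x^+-\tilde s^+.$$
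Also put $B(a,e):=\psi(a+e)-\psi(a)-\psi'(a)e$, so that $0\le B(a,e)\le e^2/8$.

**Proposition 2.1** *Let $\Delta z$ solve (2.4).*

*(i) If $\Upsilon=0$, the following two equivalent identities hold:*
$$x_i^+=\psi'\Big(\frac{\omega_i}{\mu}\Big)\omega_i^++\frac{2\kappa\mu^2}{u_i+v_i},\qquad \tilde s_i^++\frac{\mu^2}{u_i^2}x_i^+=\frac{2\kappa\mu^2}{u_i}. \tag{2.5}$$

*(ii) If $\kappa>0$, $\theta\in[0,1]$ and $\mu_\theta:=\mu+\theta\Delta\mu$, then*
$$\Phi_i(z+\theta\Delta z)=(1-\theta)\Phi_i(z)+\theta\Upsilon_i-2\mu_\theta B\Big(\frac{\omega_i}{\mu},\frac{\theta(\omega_i^+-\kappa\omega_i)}{\mu_\theta}\Big)+R_i, \tag{2.6}$$
*where $|R_i|\le C\theta^2\nu(|x_i|+|\Delta x_i|)$ and $C$ depends only on $p$ and $\kappa$.*

**Proof.** The function $U(\mu,\omega)=\mu\psi(\omega/\mu)$ is positively homogeneous. Its linearization at $(\mu,\omega_i)$ is therefore the linear function
$$(\tilde\mu,\tilde\omega)\mapsto(u_i\tilde\omega+2\mu\tilde\mu)/(u_i+v_i).$$
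Also, $\omega^+$ is the linearization of $\omega$ evaluated at $z+\Delta z$. Together with (2.2), this gives (i).

At $(\tilde\mu,\tilde\omega)$, the function $U$ exceeds its linearization by $\tilde\mu B(\omega_i/\mu,\ \tilde\omega/\tilde\mu-\omega_i/\mu)$. Taylor's formula for $\mu^px_i$ gives
$$\omega_i(z+\theta\Delta z)=(1-\theta)\omega_i+\theta\omega_i^++O\big(\theta^2\nu(|x_i|+|\Delta x_i|)\big).$$
Since $U$ is 1-Lipschitz in $\omega$, (ii) follows. □

## 3 The Algorithm

Parameters are *admissible* if $\delta_1,\delta_2,t,\sigma,\tau\in(0,1)$, $\gamma>0$, $\rho:=\sigma+\tau<1$ and $\beta>1+\sqrt{5n/2}$. Put $b:=\sqrt{\beta^2-1}$ and
$$\mathcal N:=\{z:\ 0<\mu\le1,\ \|\Phi(z)\|\le b\mu\}.$$
Note that $b>\sqrt n$, and that $b^2>19$ when $n\ge5$.

Set $\Upsilon(z):=0$ if $\min_i|\omega_i|\le\gamma\mu^t$. Otherwise, let $\Upsilon(z)$ be $2\min\{u,v\}$ if this vector has norm less than $\tau\sqrt n\,\mu$, and $\tau\mu(1,\ldots,1)^T$ if not. In every case $\|\Upsilon(z)\|\le\tau b\mu$.

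The following is [9, Algorithm 3.1] with shift vector $d=0$.

**Algorithm 3.1**

*Step 0* (**Initialization**) Take admissible parameters and $z^0\in\mathcal N$, and set $k:=0$.

*Step 1* (**Predictor**) If $\mu_k^2+\|\Phi(z^k)\|^2>1$, set $\hat z^k:=z^k$ and go to Step 2. Otherwise solve (2.4) at $z^k$ with $\kappa=0$ and $\Upsilon=\Upsilon(z^k)$. Stop if $x^+\in\mathcal S$.

- If $(\mu_k,x^+)\notin\mathcal N$, *reject* the step and set $\hat z^k:=z^k$.
- Otherwise *accept* it and set $\hat z^k:=(\zeta_k\mu_k,x^+)$. Here $\zeta_k$ is the largest of $1,\delta_2,\delta_2^2,\ldots$ with $(\zeta_k\mu_k,x^+)\in\mathcal N$ and $(\delta_2\zeta_k\mu_k,x^+)\notin\mathcal N$.

*Step 2* (**Corrector**) Solve (2.4) at $\hat z^k$ with $\kappa=\rho$ and $\Upsilon=\Upsilon(\hat z^k)$. Let $\theta_k$ be the largest of $1,\delta_1,\delta_1^2,\ldots$ with $\hat z^k+\theta_k\Delta z\in\mathcal N$.

*Step 3* (**Update**) Set $z^{k+1}:=\hat z^k+\theta_k\Delta z$, increase $k$ by one, and return to Step 1.

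The *cautious version* of the algorithm also rejects the predictor step whenever $\zeta_k=1$.

**Remark 3.2** Let $M$ be a $P_0$ matrix. The sequences $\{z^k\}$ and $\{\hat z^k\}$ of Algorithm 3.1 are bounded if $p<\infty$ and $\mathcal S$ is nonempty and bounded [9, Proposition 2.2, Lemma 4.1, Corollary 4.2]. If $M$ is also an $R_0$ matrix, then $\mathcal N$ itself is bounded for every $p$. This follows from (2.2), because the matrices $M+\nu I$, $0\le\nu\le1$, form a compact family of $R_0$ matrices.

## 4 Convergence Rate Analysis for the $P_0$-LCP

Throughout this section, $M$ is a $P_0$ matrix and $\mathcal S$ is nonempty and bounded. Call an index $j$ *null* if $\det M_{JJ}=0$ for every $J\subseteq\mathcal I$ containing $j$. If $D'$ is diagonal with $D'_j=0$ and $D'_i>0$ for $i\ne j$, then
$$\det(M+D')=\sum_{J\ni j}\det M_{JJ}\prod_{i\notin J}D'_i. \tag{4.1}$$
This determinant vanishes exactly when $j$ is null.

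**Lemma 4.1** *If $j$ is null, then $s_j>0$ at every solution.*

**Proof.** Use $\Phi$ and $D$ with $p=\infty$. Take a sphere with $\mathcal S$ strictly inside it. Fix $\mu>0$ so small that $\|\min\{x,s\}\|_\infty\ge3\mu$ on the sphere.

Suppose that a solution has $s_j=0$, and put $J:=\mathcal I\setminus\{j\}$. Starting at that solution, follow the smooth vector field
$$\dot x_j=1,\qquad \dot x_J=-(M_{JJ}+D_{JJ}(x))^{-1}M_{Jj}.$$
By (2.3), $\Phi_J$ is constant along the curve. Hence $|\min\{x_i,s_i\}|\le2\mu$ for $i\in J$. The derivative $\dot s_j$ is a Schur complement whose numerator has the form (4.1), so $\dot s_j=0$. Thus $\min\{x_j,s_j\}=0$ along the curve.

The maximal integral curve leaves every compact set, either in finite time or because $x_j\to\infty$. It therefore meets the sphere, a contradiction. □

**Lemma 4.2** *On every bounded set $\mathcal Z\subseteq\mathcal N$, we have $\|\Phi_x^{-1}\|\le C\mu^{-n}$.*

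**Proof.** Since $u$ and $v$ are bounded on $\mathcal Z$, we have $c\mu^2\le D_i\le C\mu^{-2}$. Points of $\mathcal Z$ approach $\mathcal S$ as $\mu\to0$. By Lemma 4.1, $D_j>1$ for every null $j$ once $\mu$ is small. By compactness, it suffices to treat such $\mu$.

Let $E(M+D)w=y$ with $\|y\|_\infty\le1$. Put $y':=(I+\nu E)^{-1}y$, $f:=w-y'$ and $g:=Mw-y'$. Since $E(I+D)=I+\nu E$,
$$g=-Df,\qquad \|g-Mf\|_\infty\le C_0:=1+\|M\|_\infty.$$
It is enough to bound $F:=\|(f,g)\|_\infty$, and we may assume $F>C_0$.

The distance from a vector to the kernel of a linear map is at most a constant times the norm of its image. Hence there is $\Gamma\ge1$, depending only on $M$, with the following property. For every set $Z$ of coordinates, there is a vector $(f',g')$ that vanishes on $Z$ and satisfies $g'=Mf'$ and
$$\|(f,g)-(f',g')\|_\infty\le\Gamma\max\{C_0,\|(f,g)_Z\|_\infty\}.$$

Call a level $L\in[C_0,F)$ *clear* if no entry of $(f,g)$ has modulus in $(L,\Gamma L]$. Say that $L$ *splits* $i$ if exactly one of $|f_i|,|g_i|$ exceeds $L$. We claim that every clear level splits at least two indices.

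Let $Z$ consist of the entries of modulus at most $L$. Then $(f',g')$ has the signs of $(f,g)$ outside $Z$. It is nonzero, so $f'\ne0$. For each unsplit $i$, either $f_i'=g_i'=0$ or $f_i'g_i'<0$. The $P_0$ property gives an index $j$ with $f_j'\ne0$ and $f_j'g_j'\ge0$. This index is split, with $|f_j|>L\ge|g_j|$, so $D_j<1$.

If no other index were split, we would have $(M+D')f'=0$ for some $D'$ as in (4.1). Then $j$ would be null, contradicting $D_j<1$. This proves the claim.

Now measure levels by $dL/L$. The levels that are not clear have total measure at most $2n\log\Gamma$. Those that split $i$ have measure at most $|\log D_i|\le2\log(1/\mu)+C$. Therefore
$$2\big(\log F-\log C_0-2n\log\Gamma\big)\le2n\log(1/\mu)+C,$$
and $F\le C\mu^{-n}$. □

**Theorem 4.3** *Let $M$ be a $P_0$ matrix, let $\mathcal S$ be nonempty and bounded, and let $2<p\le\infty$. If Algorithm 3.1 or its cautious version generates bounded infinite sequences $\{z^k\}$ and $\{\hat z^k\}$, then*
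$$\mu_k\le(\mu_0^{-2n}+ck)^{-1/(2n)},\qquad \mathrm{res}(x^k)\le C\mu_k.$$

**Proof.** Consider the corrector at $\hat z^k$, and write $\mu=\hat\mu_k$. Since $\partial\Phi/\partial\mu$ is bounded, (2.4) and Lemma 4.2 give $\|\Delta x\|=O(\mu^{1-n})$. Hence $\|\omega^+-\rho\omega\|=O(\mu^{1-n})$, and (2.6) yields
$$\|\Phi(\hat z^k+\theta\Delta z)\|\le(1-\theta+\tau\theta)b\mu+C\theta^2\mu^{1-2n}.$$
The right side is at most $b\mu_\theta=(1-\theta+\rho\theta)b\mu$ when $\theta\le\sigma b\mu^{2n}/C$. Thus $\theta_k\ge c\hat\mu_k^{2n}$, and
$$\mu_{k+1}^{-2n}\ge\hat\mu_k^{-2n}+c\ge\mu_k^{-2n}+c.$$
The residual bound follows from (2.2). □

## 5 A Family of $P_0+R_0$ Problems

**Example 5.1** Let $N\ge1$ be odd and $n:=2N+3$. Take $r,K>0$ and put $\alpha:=\psi'(-r)$. The variables are $f_0$, pairs $x_j',x_j''$ for $1\le j\le N$, and $y_1,y_2$. Write $x_j'=m_j+f_j$ and $x_j''=m_j-f_j$. Define $M$ and $q$ as follows.

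| Variable | Corresponding component of $Mx+q$ |
|---|---|
| $f_0$ | $f_0$ |
| $x_j'$ | $2m_j-2-f_{j-1}$ |
| $x_j''$ | $2m_j-2+f_{j-1}$ |
| $y_1$ | $y_1-f_N$ |
| $y_2$ | $y_2-K(\alpha f_N-y_1)$ |

The matrix is block lower triangular, with diagonal blocks $[1]$ and $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. It is therefore a $P_0$ matrix. Solving LCP$(M,0)$ block by block shows that it is an $R_0$ matrix. The point with all $m_j=1$ and all $f_j=y_i=0$ is a solution, so $\mathcal S$ is nonempty and bounded.

The mechanism is as follows. Each pair amplifies the corrector direction by $\mu^{-2}$. At the boundary of $\mathcal N$, the curvature of the last two equations then forces tiny steps. When $f_N$ has crept up to about $-r\mu$, the predictor becomes barely acceptable. Accepting it throws $f_N$ back and leaves the iterate near the boundary again.

Introduce the *scaled coordinates*
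$$\xi_j:=\frac{f_j}{\mu^{2(N-j)+1}}\quad(0\le j\le N),\qquad \chi_j:=\frac{m_j-1}{\mu^2},\qquad Y_i:=\frac{y_i}{\mu},$$
and the quantities
$$\eta:=K(\alpha\xi_N-Y_1),\qquad g_1:=2(\psi(\xi_N)-Y_1),\qquad g_2:=2(\psi(\eta)-Y_2).$$
Also put
$$h:=\Phi/\mu,\qquad \Lambda:=b^2-\|h\|^2,\qquad V:=\rho\mu^{-2N}.$$
Membership in $\mathcal N$ means $\Lambda\ge0$.

In this section the scaled coordinates range over a fixed bounded set. All estimates are uniform on that set as $\mu\to0$. A superscript $+$ denotes a scaled quantity at $(\mu,x^+)$, with the current $\mu$.

**Lemma 5.2** *For small $\mu$ we have $\Upsilon(z)=0$, and the following hold.*

*(i) The components of $h$ are $-2+o(1)$ for $f_0$, $o(1)$ for the pairs, and $-g_i+o(1)$ for $y_i$. Hence $\|h\|^2=4+g_1^2+g_2^2+o(1)$.*

*(ii) For the predictor, up to errors $o(1)$,*
$$\xi_j^+=2(\xi_1+\cdots+\xi_j),\quad \chi_j^+=-\tfrac12,\quad Y_1^+=\psi'(\xi_N)\xi_N^+,\quad Y_2^+=\psi'(\eta)\eta^+.$$
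*The sum is empty for $j=0$.*

*(iii) For the corrector, up to errors $o(V)$,*
$$\xi_j^+=V,\quad \chi_j^+=0,\quad Y_1^+=\psi'(\xi_N)\xi_N^+,\quad Y_2^+=\psi'(\eta)\eta^+.$$

**Proof.** For $f_0,y_1,y_2$, the values of $\omega_i/\mu$ are $o(1)$, $\xi_N+o(1)$ and $\eta+o(1)$, respectively. The first of these gives $\Upsilon(z)=0$. For the pairs, $\omega_i=1+o(1)$, while $s_i+\nu x_i$ and $v_i$ are $O(\mu^2)$. Now (i) follows from (2.2).

For $f_0$, the first identity in (2.5) gives $f_0^+=(1+o(1))\kappa\mu+o(1)f_0$. That is,
$$\xi_0^+=(1+o(1))\kappa\mu^{-2N}+o(1). \tag{5.1}$$

Consider pair $j$, and put $\varsigma:=\mu^{2(N-j)+1}$. Half the difference of its two values of $\omega_i$ is
$$(1-\nu)f_j+f_{j-1}=\varsigma(\xi_j+o(1)).$$
Its two values $u',u''$ of $u_i$ are $1+o(1)$. By the mean value theorem,
$$\tfrac12\big((u')^{-l}-(u'')^{-l}\big)=-l\varsigma(\xi_j+o(1)),\qquad l=1,2.$$
Write the second identity in (2.5) for both members of the pair. Their half-sum, divided by $\mu^2$, gives
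$$\chi_j^+=\kappa-\tfrac12+o(1)(1+|\xi_j^+|). \tag{5.2}$$
Their half-difference, divided by $\mu^2\varsigma$, gives
$$-\xi_{j-1}^++(1+o(1))\xi_j^+-2(\xi_j+o(1))m_j^+=-2\kappa\xi_j+o(1).$$
Here we used $\nu,\nu'=o(\mu^2)$. Substituting $m_j^+=1+\mu^2\chi_j^+$ yields
$$(1+o(1))\xi_j^+=\xi_{j-1}^++2(1-\kappa)\xi_j+o(1). \tag{5.3}$$

Finally, the first identity in (2.5) gives
$$Y_1^+=(\psi'(\xi_N)+o(1))\xi_N^++O(\kappa)+o(1),$$
and the same formula for $Y_2^+$ with $\eta$ in place of $\xi_N$. Taking $\kappa=0$ and $\kappa=\rho$ here and in (5.1)–(5.3) proves (ii) and (iii). □

**Lemma 5.3** *Suppose in addition that $z\in\mathcal N$, that $g_1$ is bounded below by a positive constant, and that $g_2\ge0$. Let $\theta$ be the corrector step length at $z$, and put $\lambda:=\theta V$. For small $\mu$,*
$$c/V\le\lambda\le C(\sqrt\Lambda+1/V),\qquad \Lambda^{\rm new}\le(1-c)\Lambda+C/V^2. \tag{5.4}$$
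*The step increases each $\xi_j$ by $\lambda+o(\lambda)$. It changes each $\chi_j$ by $o(\lambda)$ and each $g_i$ by $O(\lambda^2)+o(\lambda)$.*

**Proof.** First let $\theta\in(0,1]$ be any trial step, with $\lambda=\theta V$. Lemma 5.2 gives $|x_i|+|\Delta x_i|=O(\mu V)$. So the remainder in (2.6) satisfies $R_i/\mu_\theta=O(\nu\theta\lambda)$, and
$$h^{\rm new}=(1-\rho\theta\mu/\mu_\theta)h-e,\qquad e_i=2B_i+o(1)\min\{\lambda,\lambda^2\}, \tag{5.5}$$
where $B_i$ is the value of $B$ in (2.6).

For $y_1$, the first argument of $B$ is bounded and the second is $\asymp\lambda$. Hence $e_i\asymp\min\{\lambda,\lambda^2\}$. Since $h_i<0$ for this index, all trials with $\lambda>L$ fail, for some constant $L$.

Now let $\lambda\le L/\delta_1$. The other indices behave as follows.

- For $y_2$, we have $0\le B_i\le C\lambda^2$ and $h_i\le o(1)$.
- For $f_0$, the second argument of $B$ is $o(\lambda)$, so $B_i=o(\lambda^2)$.
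- For the pairs, the second argument is $O(\lambda)$ and the first tends to infinity. Since $\psi''$ vanishes at infinity, $B_i=o(\lambda^2)$.

It follows that $-h^Te\asymp\lambda^2$ and $\|e\|^2=O(\lambda^2)$. Since $1\le\|h\|\le b$, squaring (5.5) gives
$$\Lambda^{\rm new}=\Lambda+A\lambda/V-A'\lambda^2,\qquad c\le A,A'\le C, \tag{5.6}$$
where $A$ and $A'$ depend on the trial.

For the chosen step, $\lambda\le L$ and $\Lambda^{\rm new}\ge0$. This gives $\lambda\le C(\sqrt\Lambda+1/V)$. Also $\theta\le L/V<1$, so the trial $\theta/\delta_1$ failed. Applying (5.6) to that trial gives $\lambda\ge c/V$ and $\lambda^2\ge c\Lambda$. Therefore
$$\Lambda^{\rm new}\le\Lambda-A'\lambda^2/2+C/V^2\le(1-c)\Lambda+C/V^2.$$

The change of $\mu$ alters the scaled coordinates by $O(\theta)=o(\lambda)$. The assertions on $\xi_j$ and $\chi_j$ now follow from Lemma 5.2(iii). By the same lemma, the first-order changes in $\psi(\xi_N)-Y_1$ and $\psi(\eta)-Y_2$ cancel up to $o(\lambda)$. This proves the assertion on $g_i$. □

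## 6 Convergence Rate Analysis for the Examples

We treat both versions together. For Algorithm 3.1, let $T:=1$ and let $N$ be any odd positive integer. For the cautious version, let $T:=1/\delta_2$ and $N:=1$. In both cases, a predictor point is accepted exactly when $(\mu,x^+)$ and $(\mu/T,x^+)$ lie in $\mathcal N$.

Put $r:=8T$, $\delta:=4^{-N-1}$ and
$$\Pi:=\{\pi\in\Re^N:\ |\pi_j-(-1)^jr|\le4^{N-j}\delta,\ 1\le j\le N\}.$$
Because $N$ is odd,
$$|\pi_1+\cdots+\pi_N+r|\le1/12\qquad(\pi\in\Pi). \tag{6.1}$$

We choose $K$ large, then $\iota>0$ small, and finally $\bar\mu\in(0,1/\beta)$ small. The requirements on $K$ below involve only $b,r,\delta$. The first is $b/K\le\alpha r/4$.

Call $z$ a *restart point* if $\mu\le\bar\mu$ and, for some $\pi\in\Pi$,
$$
\begin{gathered}
|\xi_j-2T(\pi_1+\cdots+\pi_j)|\le\iota\quad(0\le j\le N),\\
|\chi_j|\le T^2,\qquad |\eta|\le b,\qquad 0<g_2\le b,\qquad 0\le\Lambda\le\iota.
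\end{gathered}\tag{6.2}
$$
A superscript $\circ$ marks values at such a point. By (6.1), $-3Tr\le\xi_N^\circ\le-r-2$.

The function $w(a):=\psi(a)-\alpha a$ is strictly convex with its minimum at $-r$, and
$$g_1/2=w(\xi_N)+\eta/K. \tag{6.3}$$
By (2.1), $w(\xi_N^\circ)\le1/2$. Hence (6.3), Lemma 5.2(i) and $b^2>19$ give
$$\psi(-r)+\tfrac34\alpha r\le g_1^\circ/2\le1,\qquad g_2^\circ\ge2. \tag{6.4}$$

The *free run* from a restart point is obtained by taking corrector steps only, up to the first point with $\xi_N\ge-r$. A point of the run is *late* if $\xi_N\ge-r-\delta$. Write $X:=2(\xi_1+\cdots+\xi_N)$.

**Lemma 6.1** *The free run is finite and has uniformly bounded scaled coordinates. Moreover:*

*(i) Every late point is reached after $\asymp V^\circ$ steps, whose lengths $\theta$ have sum $\asymp1/V^\circ$. The step leading to it changes the scaled coordinates by $o(1)$.*

*(ii) At every point, $Y_1\le-\alpha r/2$, $\eta\ge-b-1$ and $X\le-2r+1$.*

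*(iii) At every late point, $(\xi_1,\ldots,\xi_N)\in\Pi$, $|X+2r|\le1$ and $\eta\ge0$.*

**Proof.** Consider the states in which all $\xi_j,\chi_j$ are within $3Tr$ of their initial values, $\alpha r\le g_1\le3$, and $0\le g_2\le b+1$. Their scaled coordinates are bounded independently of $\iota\le1$. Lemma 5.3 applies while the run stays among these states.

During that time $\sum\lambda=O(1)$, since $\xi_N$ increases by $\lambda+o(\lambda)$ at each step. So $\mu$ and $V$ change by a factor $1+o(1)$, and there are $O(V^\circ)$ steps. Iterating (5.4) shows that step $i$ satisfies
$$c/V^\circ\le\lambda_i\le C\big(\sqrt\iota\,(1-c)^{i/2}+1/V^\circ\big). \tag{6.5}$$
Thus $\sum\lambda_i^2=O(\iota)+o(1)$. Consequently, all $\xi_j$ increase by the same amount up to $o(1)$, the $\chi_j$ change by $o(1)$, and $g_1,g_2$ change by $O(\iota)+o(1)$. By (6.4), the run never leaves the specified set. Its last point has $\xi_N\ge-r$.

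Reaching a late point requires $\xi_N$ to increase by more than 1. The geometric terms in (6.5) contribute only $O(\sqrt\iota)$, so at least $cV^\circ$ steps are needed. This proves (i). It also shows that $\xi_N=-r+o(1)$ at the last point.

The bound on $Y_1=\psi(\xi_N)-g_1/2$ follows from (6.4). By (6.3),
$$\eta=\eta^\circ+K\big(w(\xi_N^\circ)-w(\xi_N)\big)+O(\iota)+o(1).$$
The difference in parentheses is nonnegative. At late points it is at least $w(-r-2)-w(-r-1)>0$. This gives both bounds on $\eta$, if $K$ is large and $\iota$ is then taken small.

At a late point $|\xi_N+r|\le\delta$, which proves membership in $\Pi$ when $N=1$. If $N>1$, then $T=1$. The differences $\xi_j-\xi_{j-1}$ are preserved up to $o(1)$, so (6.2) gives
$$|\xi_j-\xi_{j-1}-2\pi_j|\le2\iota+o(1)\le\delta.$$
Downward induction on $j$ now yields
$$|\xi_{j-1}-(-1)^{j-1}r|\le|\xi_j-(-1)^jr|+2|\pi_j-(-1)^jr|+\delta\le4^{N-j+1}\delta.$$
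Finally, (6.1) gives $|X+2r|\le1$ at late points, and $X$ is smaller at earlier points. □

**Lemma 6.2** *Suppose that $z^0$ or some $\hat z^k$ is a restart point. From there the algorithm follows the free run, without stopping, until it accepts a predictor step at a late point. That step has $\zeta=1/T$ and produces another restart point.*

**Proof.** Let $x^+$ be the predictor point computed at a point of the free run. By Lemma 5.2(ii), $Y_1^+=\psi'(\xi_N)X+o(1)<0$. Thus $x^+\notin\mathcal S$.

Put $W:=K(\alpha-\psi'(\xi_N))X$. For $1\le\ell\le T/\delta_2$ define
$$G_1(\ell):=2\big(\psi(\ell X)-\ell\psi'(\xi_N)X\big),\qquad G_2(\ell):=2\big(\psi(\ell W)-\ell\psi'(\eta)W\big).$$
These functions are convex in $\ell$. They are bounded below by a positive constant, since $\psi(a)>\max\{a,0\}$ and all arguments are bounded. By Lemma 5.2, the point $(\mu/\ell,x^+)$ has bounded scaled coordinates. Up to $o(1)$, its values of $\eta$, $g_i$ and $\|h\|^2$ are $\ell W$, $G_i(\ell)$ and
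$$H(\ell):=4+G_1(\ell)^2+G_2(\ell)^2.$$

(a) *The predictor is rejected at points that are not late.* There
$$W\le-Kr\big(\alpha-\psi'(-r-\delta)\big)<0.$$
For large $K$, this gives $G_2(1)\ge2\psi'(-b-1)|W|\ge b$. Hence $H(1)\ge b^2+4$.

(b) *At late points, $H(\ell')\ge H(\ell)+c(\ell'-\ell)-o(1)$ for $\ell'\ge\ell$.* Indeed, $X\le\xi_N-1<0$, so
$$G_1'(1)=2X\big(\psi'(X)-\psi'(\xi_N)\big)\ge c.$$
If $W\le0$, then $\eta\ge0$ gives $G_2'(1)=2W(\psi'(W)-\psi'(\eta))\ge0$. If $W>0$, we are at the last point, where $W=o(1)$ and $G_2(\ell)=2+o(1)$. Convexity proves the claim in both cases.

(c) *The predictor would be accepted at the last point.* There $G_2(T)=2+o(1)$. Since $r\le|X|\le3r$, (2.1) gives
$$G_1(T)\le\frac{2}{T|X|}+\frac{2T|X|}{r^2}+o(1)\le1+o(1).$$
By (b), both $H(1)$ and $H(T)$ are at most $9+o(1)<b^2$.

Thus the first acceptance occurs at a late point. By Lemma 6.1(i), the preceding point is not the restart point, so its predictor was tested and rejected. Its scaled coordinates differ from the present ones by $o(1)$. At the point of acceptance, therefore,
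$$\max\{H(1),H(T)\}=b^2+o(1).$$
By (b), $H(T)=b^2+o(1)$ and $H(T/\delta_2)\ge b^2+c$. Hence $\zeta=1/T$, and the new point has $0\le\Lambda=o(1)$.

It remains to check the rest of (6.2). Take for $\pi$ the vector $(\xi_1,\ldots,\xi_N)$ just before the predictor step, which lies in $\Pi$. Since $T=1$ or $N=1$, Lemma 5.2(ii) shows that the new values of $\xi_j$ and $\chi_j$ are
$$2T(\pi_1+\cdots+\pi_j)+o(1)\quad\text{and}\quad -T^2/2+o(1).$$
We also have $c\le G_2(T)\le\sqrt{b^2-4}+o(1)$. Since $\psi'(\eta)\ge1/2$ and $W\le o(1)$, we get $T|W|\le G_2(T)+o(1)$. So the new point has $0<g_2\le b$ and $|\eta|\le b$. □

**Theorem 6.3** *Let $2<p\le\infty$, let $N\ge1$ be odd, and fix any admissible parameters for $n=2N+3$.*

*(i) There are $r,K>0$ and a nonempty open set of starting points $z^0\in\mathcal N$ for which Algorithm 3.1, applied to Example 5.1, never stops and satisfies*
$$\mu_k\asymp\mathrm{res}(x^k)\asymp k^{-1/(4N)}=k^{-1/(2n-6)}\qquad(k\to\infty).$$

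*(ii) For $N=1$, the same statement holds for the cautious version with $\mu_k\asymp\mathrm{res}(x^k)\asymp k^{-1/2}$.*

**Proof.** We first show that the set of restart points has nonempty interior. Fix $\mu<\bar\mu$, let $\pi$ be the center of $\Pi$, and take $\xi_j=2T(\pi_1+\cdots+\pi_j)$, $\chi_j=0$ and $\eta=0$. Then $0<g_1\le1$. Vary $Y_2$ so that $g_2$ runs from $0$ to $b$. By Lemma 5.2(i), $\Lambda$ passes from a value above $\iota$ to a negative value. At a point where $\Lambda=\iota/2$, all inequalities in (6.2) are strict.

Start at any restart point. By Lemma 6.2, the algorithm passes through infinitely many restart points, and every iterate lies on a free run. Lemma 6.1(ii) gives $y_1^k\le-\alpha r\mu_k/2$. Together with (2.2), this shows $\mathrm{res}(x^k)\asymp\mu_k$.

Let the $i$th restart occur at iteration $k_i$, with smoothing parameter $\mu_{(i)}$. By Lemma 6.1(i) and Lemma 6.2,
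$$k_{i+1}-k_i\asymp\mu_{(i)}^{-2N},\qquad 1-T\mu_{(i+1)}/\mu_{(i)}\asymp\mu_{(i)}^{2N}.$$
If $T=1$, it follows that
$$\mu_{(i+1)}^{-4N}-\mu_{(i)}^{-4N}\asymp\mu_{(i)}^{-2N}\asymp k_{i+1}-k_i.$$
If $T>1$ and $N=1$, then instead
$$\mu_{(i+1)}^{-2}-\mu_{(i)}^{-2}\asymp\mu_{(i)}^{-2}\asymp k_{i+1}-k_i.$$
Summation gives the stated rates at the indices $k_i$. They extend to all $k$, because $\mu_k$ is nonincreasing and $\mu_{(i+1)}\asymp\mu_{(i)}$. □

**Remark 6.4** (i) Along these iterates, Lemma 5.2(iii) shows that the corrector direction has norm $\asymp\mu^{1-2N}$. For $p=3$, every hypothesis of [9, Theorem 5.2] holds except the $O(\mu)$ bound on this direction, which is Assumption 5.1 there. That assumption therefore cannot be deleted.

(ii) The same estimate gives $\|\Phi_x^{-1}\|\ge c\mu^{-(n-3)}$. In these dimensions, the exponent in Lemma 4.2 is within 3 of the best possible.

## 7 Some Final Remarks

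- The lower bounds concern the step rules of Algorithm 3.1 and its cautious version. The examples themselves are easily solved block by block. The slow starting points have small $\mu_0$ and lie near the boundary of $\mathcal N$, and we make no claim about typical starting points.
- The proof uses both the choice of the longest acceptable corrector step and the repeated resetting by the predictor. It does not decide whether the corrector alone converges linearly on every $P_0+R_0$ problem.
- For $n=5,9,13,\ldots$, the exact worst-case exponent for Algorithm 3.1 remains to be located in $[2n-6,\,2n]$. For the cautious version we have shown only that linear convergence can fail, and its dependence on the dimension is open.
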